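\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Ent}{\mathcal{H}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Gr}{Gr}

\title{Invariance Pressure of Control Sets under Digital Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
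\maketitle

\begin{abstract}
We consider a controllable hyperbolic linear system whose inputs change only at multiples of a sampling period and take values in a finite set, with the origin in the interior of its convex hull. For all sufficiently small periods outside a set of Hausdorff dimension zero, we compute the invariance pressure of a compact subset of positive volume of the control set, for every potential. It is the sum of the unstable eigenvalues plus the least mean of the potential under one entropy constraint for each invariant quotient of the unstable subspace. The formula also holds for larger nonexceptional periods wherever the sampled system is approximately controllable. It can fail for a dense set of periods.
\end{abstract}

\section{Introduction}

This paper determines the invariance pressure of linear systems $\dot x=Ax+B\omega$ under \emph{digital} controls. These take values in a finite set $U$ and change only at multiples of a sampling period $\Delta$.

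Invariance pressure was introduced by Colonius, Cossich and Santana \cite{CCS1} and developed for control sets in \cite{CCS2}. It combines the data rate measured by invariance entropy (cf.\ Kawan \cite{Kaw}) with a running cost $f$ on the control range. For the control set of a controllable hyperbolic system, \cite{CCS2} and \cite[Theorem 5.2]{CCS3} give the value $h+\min f$, where $h$ is the sum of the unstable eigenvalues; cf.\ \cite{CCS4} for discrete time. In that formula information and cost do not interact, because the control range is a neighborhood of the origin and allows arbitrarily small corrections. A clocked relay or thruster has no such corrections. Its input sequence must itself carry the information, and this forces it to use expensive values.

Our main result, Theorem \ref{main}, is the formula
\begin{equation}\label{formula}
P^\Delta_{inv}(f,K,D)=h+\min\Big\{\int f\,d\nu;\ H_W(\nu)\ge \Delta h_W\text{ for all }W\Big\}.
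\end{equation}
Here $\nu$ runs over the probability measures on $U$, and $W$ over the proper invariant subspaces of the unstable subspace. The number $h_W$ is the trace of $A$ on the quotient by $W$, and $H_W(\nu)$ is the entropy of the input as seen in that quotient.

We assume that $(A,B)$ is controllable, that $A$ is hyperbolic, and that $0\in\Int\conv U$. Otherwise the system is arbitrary: several inputs, repeated or complex eigenvalues and Jordan blocks are allowed. The set $D$ is the control set for the range $\conv U$, and $K\subset D$ is compact with positive volume. The period must avoid a set of Hausdorff dimension zero. It must also be small, or else $K$ must lie in an open subset of $D$ on which the sampled system is approximately controllable. Under these conditions the two summands in \eqref{formula} are attained together, up to any $\varepsilon$, by a finite feedback table and from \emph{every} initial state in $K$. We also find the critical period for keeping a set of positive volume bounded, and show that exceptional periods do occur.

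The closest result in control theory is due to Pearson, Hespanha and Liberzon \cite{PHL}. They obtain an entropy condition when the cost is charged to transmitted symbols and a decoder may generate arbitrary real inputs. Here the symbols are the inputs, so their effect on the state cannot be designed. In dimension one this is the problem of cheap expansions in a non-integer base, studied by Frougny and Steiner \cite{FS}, Baker \cite{Bak} and Dettmann \cite{Det}.

The upper bound has two parts. First we show that a set of positive volume can be confined at nearly minimal cost. This follows Shmerkin's combination of full dimension with Fourier decay \cite{Shm}. We prove both ingredients for arbitrary $(A,B)$, extending arguments of Hochman \cite{Hoc} and of Erd\H{o}s and Kahane (see \cite{PSS}); for diagonal matrices see Rapaport \cite{Rap} and Solomyak \cite{Sol}. The extraction of two-point laws and their accumulation over disjoint blocks go back to Varj\'u \cite{Var} and Kittle and Kogler \cite{KK}; as we recall it, \cite{OAI} uses a similar device. Second, we pass from positive volume to every initial state. For this we prove that all stationary measures of a suitably randomized feedback are absolutely continuous. That proof is inspired by the drift argument of Benoist and Quint \cite{BQ} and uses an inequality of Lasota--Yorke type \cite{LY}.

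Section \ref{S2} fixes notation, and Section \ref{S3} proves the lower bound. Section \ref{S4} describes the exceptional periods. Sections \ref{S5} and \ref{S6} contain the two parts of the upper bound. Section \ref{S7} proves the main theorem and gives examples.

\section{Preliminaries}\label{S2}

\subsection{Linear systems with digital controls}

We consider
\[
\Sigma:\quad \dot x(t)=Ax(t)+B\omega(t)
\]
with solutions $\varphi(t,x,\omega)$. Throughout, $(A,B)$ is controllable, $A$ is hyperbolic with at least one unstable eigenvalue, and $U\subset\R^m$ is finite with $0\in\Int\conv U$. The set $\mathcal U_\Delta$ consists of the $U$-valued controls that are constant on each interval $[k\Delta,(k+1)\Delta)$.

For measurable controls with values in $\conv U$ there is a unique control set $D$ with nonvoid interior. It is bounded, contains $0$ in its interior, and equals $\mathcal O^-(0)\cap\overline{\mathcal O^+(0)}$, where $\mathcal O^\pm$ are the positive and negative orbits \cite[Theorem 6.1]{CCS2}.

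Let $V$ be the unstable subspace, $d=\dim V$, and $\pi$ the projection onto $V$ along the stable subspace. The set $D^+\subset V$ of null controllable states of the projected system is an open convex neighborhood of $0$. Once the unstable component is zero, the zero control brings the state into $\Int D$. Hence $\mathcal O^-(0)=\pi^{-1}(D^+)$, and
\begin{equation}\label{stay}
x\in D,\ \pi\varphi(\tau,x,\omega)\in D^+\quad\Longrightarrow\quad\varphi([0,\tau],x,\omega)\subset D .
\end{equation}

From now on $A$ and $B$ stand for $A|_V$ and $\pi B$. We choose an inner product on $V$ with $\|e^{-tA}\|\le e^{-at}$ for some $a>0$ and all $t\ge0$. Put
\[
M=e^{-\Delta A},\qquad \Gamma=\int_0^\Delta e^{-sA}ds,\qquad y(x)=-\Gamma^{-1}\pi x .
\]
A word $w=(w_0,\dots,w_{n-1})\in U^n$, applied as a control, moves the coordinate $y$ to
\[
T_wy=M^{-n}(y-X_w),\qquad X_w=\sum_kM^kBw_k .
\]
The sums $X_w$ of infinite words form a compact set $\Lambda$. A state $x$ can be kept bounded by a control in $\mathcal U_\Delta$ exactly if $y(x)\in\Lambda$. Since $-\Gamma X_w\in D^+$ for finite $w$, convexity gives
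\begin{equation}\label{inside}
-\Gamma\Int\Lambda\subset D^+ .
\end{equation}
Following a bounded trajectory and using expansion, one also sees that
\begin{equation}\label{exhaust}
\textstyle\bigcup_wT_wO=V\quad\text{for every open set $O$ that meets }\Lambda .
\end{equation}

Let $O_\Delta$ be the interior of the set of those $y$ whose orbit $\{T_wy\}$ is dense in $V$. Then $O_\Delta\subset\Lambda$. The \textbf{\textit{region of digital controllability}} is
\[
D_\Delta=\{x\in D;\ y(x)\in O_\Delta\}.
\]
By \eqref{exhaust}, it contains every open subset of $D$ on which the sampled system is approximately controllable.

\subsection{Invariance pressure and entropy constraints}

Let $K\subset D$ be compact and $f:U\to\R$. A set $\mathcal S\subset\mathcal U_\Delta$ is $(\tau,K,D)$-\textbf{\textit{spanning}} if each $x\in K$ has an $\omega\in\mathcal S$ with $\varphi([0,\tau],x,\omega)\subset D$. Restricting the definition in \cite{CCS2} to $\mathcal U_\Delta$, we put
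\[
a^\Delta_\tau(f,K,D)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{\int_0^\tau f(\omega(t))dt},\qquad
P^\Delta_{inv}(f,K,D)=\limsup_{\tau\to\infty}\frac1\tau\log a^\Delta_\tau(f,K,D).
\]
For a finite word we write $f(w)=\sum_kf(w_k)$.

For an $A$-invariant subspace $W\subsetneq V$, let $h_W>0$ be the trace of the map induced by $A$ on $V/W$, and put $h=h_{\{0\}}$. For a probability measure $\nu$ on $U$, let $H_W(\nu)$ be the Shannon entropy of its image under $u\mapsto Bu+W$. Only finitely many different pairs $(h_W,H_W)$ occur. Define
\[
\Delta^*=\max_\nu\min_W\frac{H_W(\nu)}{h_W},\qquad
\gamma_\Delta(f)=\min\Big\{\int f\,d\nu;\ H_W(\nu)\ge\Delta h_W\text{ for all }W\Big\}.
\]
Controllability gives $\Delta^*>0$, and $\gamma_\Delta(f)$ is defined for $\Delta\le\Delta^*$. We call $\nu$ \textbf{\textit{strictly feasible}} if all these inequalities are strict. For $\Delta<\Delta^*$, concavity of entropy shows that $\gamma_\Delta(f)$ is also the infimum over strictly feasible measures.

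\subsection{Entropy and Gaussian noise}

We write $H$, $\Ent$ and $I$ for Shannon entropy, differential entropy and mutual information. For a bounded random vector $Y$ and an independent standard Gaussian vector $G$, put
\[
\I(Y)=I(Y;Y+G)=\Ent(Y+G)-\Ent(G).
\]
With integer parts taken in any orthonormal basis,
\begin{equation}\label{floor}
|\I(Y)-H(\lfloor Y\rfloor)|\le C,
\end{equation}
where $C$ depends only on the dimension. Indeed, $\Ent(Y+G)\le H(\lfloor Y\rfloor)+\Ent(Y-\lfloor Y\rfloor+G)$ and $\I(Y)\ge H(\lfloor Y\rfloor)-H(\lfloor Y\rfloor-\lfloor Y+G\rfloor)$, and the variables in the two error terms have bounded second moments. In particular, a bounded perturbation of $Y$ changes $\I(Y)$ by a bounded amount.

\begin{lemma}\label{pair}
Let $w$ be a random variable with finitely many values. Let $F,F_0,\dots,F_S$ be $V$-valued functions of $w$ with $|F_{s+1}(w)-F_{s+1}(w')|\le R|F_s(w)-F_s(w')|$ for all $s,w,w'$. For given $s$, let $w'$ be a conditionally independent copy of $w$ given $(F(w),F_s(w))+G$, and put $v_s=F_s(w')-F_s(w)$. Then $(w,w')$ is exchangeable, the fourth moments of $v_s$ and $F(w')-F(w)$ are bounded in terms of $d$, and
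\[
\I(F_S(w))-\I(F(w),F_0(w))\le\frac{R^2}4\sum_{s<S}\E|v_s|^2 .
\]
\end{lemma}

\begin{proof}
Let $O$ and $O_s$ be $F(w)$ and $F_s(w)$ with independent standard Gaussian noises added. The triples $(w,O,O_s)$ and $(w',O,O_s)$ have the same law. Thus each of the two differences is a difference of two standard Gaussian vectors, which bounds the moments. Moreover,
\[
I(w;O,O_{s+1})-I(w;O,O_s)\le I(w;O_{s+1}\mid O,O_s)\le\tfrac12\E\operatorname{tr}\operatorname{Cov}(F_{s+1}(w)\mid O,O_s)\le\tfrac{R^2}4\E|v_s|^2 .
\]
Now sum over $s$.
\end{proof}

We will use the lemma with $S\le Cn$ and a left-hand side of at least $cn$, where $n$ is large. The terms with $s<\sqrt n$ contribute only $O(\sqrt n)$. By the Paley--Zygmund and Markov inequalities, there is then an $s\ge\sqrt n$ with
\begin{equation}\label{pairs}
\Prob\big(c_1\le|v_s|\le C_1,\ |F(w')-F(w)|\le C_1\big)\ge c_1,
\end{equation}
where $c_1,C_1>0$ do not depend on $n$. The same holds if the lemma is applied conditionally on a random parameter and then averaged.

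\section{A lower bound}\label{S3}

The lower bound is a counting argument and has no exceptional periods.

\begin{proposition}\label{lower}
If $\Delta>\Delta^*$, then $\vol\Lambda=0$. If $\Delta\le\Delta^*$, the following assertions hold.
\begin{itemize}
\item[i)] $\liminf_{\tau\to\infty}\frac1\tau\log a^\Delta_\tau(f,K,D)\ge h+\gamma_\Delta(f)$ for every compact $K\subset D$ of positive volume.
\item[ii)] For almost every $x$, each $\omega\in\mathcal U_\Delta$ with bounded trajectory satisfies
\[
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau f(\omega(t))dt\ge\gamma_\Delta(f).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $Z$ be a ball containing $\Lambda$ and $y(D)$. Say that $w\in U^n$ \emph{serves} the set $X_w+M^nZ$. This set has volume $Ce^{-n\Delta h}$ and lies in a fixed bounded set. Its projection to $V/W$ has volume $O(e^{-n\Delta h_W})$ and depends only on the projected word $(Bw_k+W)_k$.

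Fix $\eta>0$. Call $w$ \emph{deficient} if its empirical distribution $\nu$ satisfies $H_W(\nu)<\Delta h_W-\eta$ for some $W$. It suffices to test finitely many $W$. There are polynomially many empirical distributions, and one of entropy $H$ belongs to at most $e^{nH}$ words. Applying this to projected words, we see that the deficient words together serve a volume of at most $n^Ce^{-\eta n}$ for large $n$.

If $\Delta>\Delta^*$ and $\eta$ is small, all words are deficient, so $\Lambda$ is a null set. Otherwise, compactness shows that the remaining words satisfy $f(w)\ge n(\gamma_\Delta(f)-\varepsilon)$, where $\varepsilon\to0$ as $\eta\to0$. A spanning set for a time $\tau\in[n\Delta,(n+1)\Delta)$ must serve all of $y(K)$, so it contains at least $ce^{n\Delta h}$ such words. This proves i). The Borel--Cantelli lemma gives ii).
\end{proof}

\section{Exceptional sampling periods}\label{S4}

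This section and the next use only three facts: the eigenvalues of $A$ have positive real parts, $(A,B)$ is controllable, and $U$ affinely spans $\R^m$. Put $\mathcal G=B(U-U)$.

Let $P_\lambda$ be the complex spectral projections of $A$. Consider matrices with at most $d$ columns, each of the form
\[
R\sum_{k<n}e^{-kzA}g_k,\qquad g_k\in\mathcal G,
\]
where $R$ is the identity or one of the maps $A^iP_\lambda$, $i<d$. Let $\mathcal F_n$ be the set of their minors, regarded as functions of $z$.

\begin{lemma}\label{separation}
For all $\Delta>0$ outside a set of Hausdorff dimension zero, the following holds. Given $z,c>0$, there is $C$ such that for all large $n$ and all $F\in\mathcal F_n$,
\[
|F(z)|\ge c\quad\Longrightarrow\quad|F(\Delta)|\ge e^{-Cn}.
\]
\end{lemma}

\begin{proof}
We have $\#\mathcal F_n\le C_0^n$. The functions in $\bigcup_n\mathcal F_n$ are holomorphic and locally uniformly bounded on the sector where $\operatorname{Re}(\lambda z)>0$ for all eigenvalues $\lambda$. Fix $j\ge2$ and $J=[1/j,j]$, and retain the functions with $\max_J|F|\ge1/j$. Their closure is compact and does not contain the zero function.

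For $F_0$ in this closure, surround $J$ by a contour that avoids the zeros of $F_0$. By Rouch\'e's theorem and the minimum modulus principle, all $F$ near $F_0$ satisfy $|F(\Delta)|\ge c'\prod_i|\Delta-z_i|$ on $J$, where the $z_i$ are the boundedly many zeros of $F$ inside the contour. By compactness, this holds for all retained functions, with a common $c'$ and at most $k$ factors.

Thus $\{\Delta\in J;\ |F(\Delta)|<e^{-Cn}\}$ is covered by $k$ intervals of length $O(e^{-Cn/k})$. The periods that lie in such a set for infinitely many $n$ have dimension at most $k\log C_0/C$. Intersect over $C\in\mathbb N$ and take the union over $j$.
\end{proof}

Let $\zeta_T$ be the law of $\sum_{j\ge0}e^{-jTA}Bu_j$, where the $u_j$ are independent and uniform on $U$. Fourier transforms are taken with the kernel $e^{-2\pi i\langle\xi,y\rangle}$.

\begin{lemma}\label{decay}
For all $T>0$ outside a set of Hausdorff dimension zero, the map $\lambda\mapsto e^{\lambda T}$ is injective on the spectrum of $A$, and there are $c,C>0$ with
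\[
|\widehat\zeta_T(e^{kTA^\top}\eta)|\le Ce^{-ck}\qquad\text{for all } k\ge0\text{ and } 1\le|\eta|\le\|e^{TA}\| .
\]
\end{lemma}

\begin{proof}
Injectivity fails only for countably many $T$. Where it holds, $A$ is a polynomial in $e^{TA}$. So it suffices to treat a short compact interval $J$ on which $(e^{TA},B)$ is controllable and
\begin{equation}\label{gap}
|e^{\lambda T}-e^{\lambda'T'}|\ge c|T-T'|\qquad\text{for all eigenvalues $\lambda,\lambda'$ and all }T,T'\in J.
\end{equation}
Write $a_j=(\langle\eta,e^{jTA}g\rangle)_{g\in\mathcal G}=K_j+\varepsilon_j$, with an integer vector $K_j$ and $|\varepsilon_j|_\infty\le1/2$. Primes will refer to a second pair $(T',\eta')$.

Let $\chi_T$ be the characteristic polynomial of $e^{TA}$. The sequence $a-a'$ satisfies the linear recurrence given by the monic polynomial $\chi_T\chi_{T'}$. Hence, if $K_i=K_i'$ for $j-2d\le i<j$, then
\[
|K_j-K_j'|_\infty\le C_0\max_{j-2d\le i\le j}|\varepsilon_i-\varepsilon_i'|_\infty .
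\]
Call $j$ \emph{nonresonant} if $|\varepsilon_j|_\infty\ge1/(2C_0)$, and fix the set of nonresonant indices. Given its predecessors, $K_j$ has boundedly many possible values. It has only one if $j\ge2d$ and $[j-2d,j]$ contains no nonresonant index. So, for small $\rho>0$, the pairs $(T,\eta)$ with at most $\rho k$ nonresonant indices below $k$ produce at most $Ce^{Ck\rho\log(1/\rho)}$ sequences $(K_j)_{j<k}$.

Suppose that two pairs produce the same sequence. Apply the recurrence operator of $\chi_{T'}$ to the bounded sequence $(a_j-a'_j)_{j<k}$. It annihilates $a'$, so $\langle\eta,e^{jTA}\chi_{T'}(e^{TA})g\rangle=O(1)$ for $j<k-d$. Using $d$ consecutive indices and controllability, we obtain
\[
|\chi_{T'}(e^{TA^\top})e^{(k-2d)TA^\top}\eta|\le C .
\]
The matrix $\chi_{T'}(e^{TA^\top})$ has bounded norm. By \eqref{gap}, its determinant has modulus at least $c|T-T'|^{d^2}$. Hence $|T-T'|\le Ce^{-c'k}$, with $c'$ depending only on $J$ and $A$.

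Therefore the $T$ that admit such an $\eta$ for infinitely many $k$ form a set of dimension $O(\rho\log(1/\rho))$. The intersection over $\rho$ has dimension zero. For any other $T$ there is $\rho>0$ such that, for large $k$, every $\eta$ has at least $\rho k$ nonresonant indices. In the product formula for $\widehat\zeta_T(e^{kTA^\top}\eta)$, each of them contributes a factor whose modulus is at most a fixed number less than one.
\end{proof}

We call $\Delta$ \textbf{\textit{regular}} for $(A,B)$ if it satisfies Lemma \ref{separation} and every multiple $q\Delta$, $q\ge1$, satisfies Lemma \ref{decay}. The other periods form a set of dimension zero.

\section{Sets of positive volume with nearly minimal cost}\label{S5}

\subsection{Entropy growth}

Let $N\in GL(V)$ with $\|N\|<1$, and put $\ell(N)=-\log|\det N|$. Let $\xi_k$, $k\in\mathbb Z$, be independent and identically distributed on a finite subset of $V$, and put $X_n=\sum_{0\le k<n}N^k\xi_k$. For an $N$-invariant subspace $W$, bars denote the objects induced on $V/W\cong W^\perp$.

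\begin{proposition}\label{growth}
Suppose that for every $N$-invariant $W\subsetneq V$ there is an integer $C\ge2$ with
\[
\liminf_{n\to\infty}\tfrac1nH(\lfloor\bar N^{-Cn}\bar X_n\rfloor)\ge\ell(\bar N).
\]
Then $\frac1nH(\lfloor N^{-n}X_n\rfloor)\to\ell(N)$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Write $\ell=\ell(N)$ and define
\[
\mathsf D_l(Y)=\Ent(Y+N^{-l}G)-\Ent(Y+G)=l\ell+\I(N^lY)-\I(Y).
\]
The vector $N^{-l}G$ has the law of $G+G'$ for an independent Gaussian $G'$. Thus $\mathsf D_l(Y)=I(G';Y+G+G')$, which is a convex and translation invariant function of the law of $Y$. It follows that $0\le\mathsf D_l\le l\ell$, and that adding an independent vector to $Y$ does not increase $\mathsf D_l$. By \eqref{floor}, a perturbation of norm at most one changes $\mathsf D_l$ by at most a constant that is independent of $l$.

Put $Y_j=\sum_{k\ge-j}N^k\xi_k$. The numbers $\mathsf D_1(Y_j)$ decrease to a limit $\delta\ge0$. Since $NY_j$ has the law of $Y_{j-1}$, telescoping gives
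\[
\I(Y_j)=j(\ell-\delta)+o(j),\qquad \mathsf D_l(Y_j)\ge l\delta\quad(j\ge l),\qquad \mathsf D_l(Y_l)=l\delta+o(l).
\]
We must show that $\delta=0$. Suppose not. The hypothesis passes to quotients, so we may replace $V$ by a quotient of least dimension with $\delta>0$. Then $\bar\delta=0$ for every nonzero invariant subspace $W$.

\textbf{Step 2:} Apply Lemma \ref{pair} to $w=X_n$, with $F=0$, $F_s=N^{-n-s}X_n$ and $S=(C-1)n$. The left-hand side there is at least $\delta n-o(n)$. We obtain $s_n\to\infty$ and exchangeable pairs $(X_n,X_n')$ such that $V_n=N^{-n-s_n}(X_n'-X_n)$ satisfies \eqref{pairs}. By compactness of the annulus in \eqref{pairs}, there is $v\ne0$ with
\[
\limsup_{n\to\infty}\Prob(|V_n-v|<\varepsilon)>0\qquad\text{for every }\varepsilon>0.
\]
Let $W$ be the invariant subspace generated by $v$, with basis $v,Nv,\dots,N^{r-1}v$.

\textbf{Step 3:} Fix $l,b\ge1$. Choose $\alpha>0$ with $\Prob(|V_n-v|<1/(rb))\ge\alpha$ for infinitely many $n$. Using these $n$, select for each $i<r$ a large number of index intervals $[i-s_n-n,\,i-s_n)$. Since $s_n\to\infty$, all of them can be taken pairwise disjoint and to the left of $-l$.

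For large $j$, these intervals make independent contributions to $Y_j$. By exchangeability, each contribution can be realized as $N^i(N^{-n-s_n}X_n+\epsilon V_n)$, where $\epsilon$ is an independent fair bit. Take so many intervals that, outside an event of probability $1/(l\ell)$, each $i$ has $b$ intervals with $|V_n-v|<1/(rb)$.

Now condition on everything except the $\xi_k$ with $k\ge-l$ and the bits of those $rb$ intervals. Up to a constant and an error of norm at most one, $Y_j$ becomes $Y_l+Z_b$, where
\[
Z_b=\sum_{i<r}\beta_iN^iv
\]
and the $\beta_i$ are independent binomial$(b,\frac12)$ variables. Convexity gives
\begin{equation}\label{binomial}
l\delta\le\mathsf D_l(Y_j)\le\mathsf D_l(Y_l+Z_b)+C',
\end{equation}
with $C'$ independent of $l$ and $b$.

\textbf{Step 4:} Fix $l$ and let $b$ be large. The $W$-component of $Y_l+Z_b+N^{-l}G$ has covariance $O(b)$. If $G_W$ is the $W$-component of $G$, the density of $Z_b+G_W$ is $O(b^{-r/2})$. The chain rule therefore gives
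\begin{align*}
\Ent(Y_l+Z_b+N^{-l}G)&\le\Ent(\bar Y_l+\bar N^{-l}\bar G)+\tfrac r2\log b+C'',\\
\Ent(Y_l+Z_b+G)&\ge\Ent(\bar Y_l+\bar G)+\tfrac r2\log b-C'',
\end{align*}
with $C''$ depending only on $v$ and $N$. With \eqref{binomial} we obtain $l\delta\le\bar{\mathsf D}_l(\bar Y_l)+O(1)=o(l)$, a contradiction.
\end{proof}

\subsection{Positive volume}

\begin{theorem}\label{volume}
Let $\Delta$ be regular, $\nu$ strictly feasible, $f:U\to\R$, $\varepsilon>0$, and $v$ a finite word. There is a compact set of positive volume consisting of sums $X_w$ of infinite words $w$ such that $v$ occurs in $w$ with bounded gaps and
\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}f(w_k)\le\int f\,d\nu+\varepsilon .
\]
\end{theorem}

\begin{proof}
Divide time into periods of $q$ letters. Each period consists of one reserved position, then the word $v$, then $q'=q-|v|-1$ independent letters with law $\nu$. Take $q$ so large that $q'H_W(\nu)\ge q\Delta h_W$ for all $W$, and that the first $|v|+1$ letters change the mean cost by at most $\varepsilon/2$.

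Put $N=M^q$ and $\ell=\ell(N)$. By regularity, $N$ and $A$ have the same invariant subspaces. Let $X_n$ be the sum $\sum M^kBw_k$ over the first $n$ periods, with the reserved positions omitted.

\textbf{Step 1:} We verify the hypothesis of Proposition \ref{growth}. Fix $W$ and put $Z=\lfloor\bar N^{-Cn}\bar X_n\rfloor$. Suppose that two words with the same value of $Z$ first differ at position $k$. Put $g_i=B(w_{k+i}-w'_{k+i})$, with $g_i=0$ at omitted positions. Then
\begin{equation}\label{near}
\dist\Big(\sum_iM^ig_i,\,W\Big)\le\sqrt d\,\|N\|^{(C-1)n}.
\end{equation}
Let $W'$ be the smallest $A$-invariant subspace containing all leading vectors $g_0$ that arise in this way. We claim that, for suitable $C$ and large $n$,
\begin{equation}\label{dimensions}
\dim P_\lambda W'_{\mathbb C}\le\dim P_\lambda W_{\mathbb C}\qquad\text{for all }\lambda .
\end{equation}

Otherwise there are $r=\dim P_\lambda W_{\mathbb C}+1$ independent vectors of the form $A^jP_\lambda g_0$, $j<d$. Form the matrix with the corresponding columns $A^jP_\lambda\sum_ie^{-izA}g_i$. As $z\to\infty$, the columns converge uniformly to those independent vectors, for which there are only finitely many possibilities. So at a fixed large $z$, some $r\times r$ minor has modulus at least a fixed $c>0$. At $z=\Delta$, all such minors are $O(\|N\|^{(C-1)n})$ by \eqref{near}. For large $C$ this contradicts Lemma \ref{separation}.

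By \eqref{dimensions}, $W'$ is proper and $h_{W'}\ge h_W$. The value of $Z$ and the letters before position $k$ determine $Bw_k+W'$. Since the letters are independent,
\[
H(Z)=\sum_kI(w_k;Z\mid (w_i)_{i<k})\ge nq'H_{W'}(\nu)\ge nq\Delta h_W=n\ell(\bar N).
\]

\textbf{Step 2:} Let $c$ be the exponent in Lemma \ref{decay} for $T=q\Delta$, and fix $0<\eta<c$. The variable $\lfloor N^{-L}X_L\rfloor$ has $O(e^{L\ell})$ values, and by Proposition \ref{growth} its entropy is $L\ell-o(L)$. Let $p$ be the probability of the value it takes, and put $R=-\log p-L\ell$. Then $\E R^+\le\E e^R=O(1)$ and $\E R=o(L)$, so $\E R^-=o(L)$.

For large $L$, the following event thus has probability at least $1/2$: we have $p\le e^{-(\ell-\eta)L}$, and the random letters have mean cost at most $\int f\,d\nu+\varepsilon/2$. Concatenate independent blocks of $L$ periods, each conditioned on this event. Let $\mu$ be the law of the resulting infinite sum.

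Suppose that this sum lies in $y+N^k[0,1)^d$. For each multiple $l\le k$ of $L$, the partial sum $X_l$ then satisfies $|N^{-l}(y-X_l)|\le C_0$, with $C_0$ independent of $L$. Given the earlier blocks, each of these conditions has probability $O(e^{-(\ell-\eta)L})$. For large $L$ this is at most $e^{-(\ell-2\eta)L}$. Hence
\begin{equation}\label{frostman}
\mu(y+N^k[0,1)^d)\le Ce^{-(\ell-2\eta)k}\qquad\text{for all $y$ and $k$}.
\end{equation}

\textbf{Step 3:} Fill the reserved positions with independent uniform letters. The full sum has law $\mu*\zeta_{q\Delta}$. The sets $S_k=(N^{-k})^\top\{1\le|\xi|\le\|N^{-1}\|\}$ cover $\{|\xi|\ge1\}$. Convolving the image of $\mu$ under $N^{-k}$ with a Gaussian, and using \eqref{frostman} and Plancherel's theorem, we find $\int_{S_k}|\widehat\mu|^2\le Ce^{2\eta k}$. By Lemma \ref{decay},
\[
\int|\widehat\mu\,\widehat\zeta_{q\Delta}|^2\le C+C\sum_ke^{2\eta k-2ck}<\infty .
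\]
So $\mu*\zeta_{q\Delta}$ has a density. Its support is the required set.
\end{proof}

\section{Stationary measures of randomized feedbacks}\label{S6}

Invariance pressure requires that every point of $K$ be served, so a statement about volume is not enough. The following theorem will close this gap.

Let $N\in GL(V)$ with $\|N\|\le1/2$, and let $R_i$ be finitely many affine maps with linear part $N^{-1}$. Let $p_i\ge0$ be $C^1$ functions on $V$ with
\[
\sum_ip_i=1,\qquad\sum_i|N^\top\nabla p_i|\le\kappa .
\]
Consider the Markov chain $(y_n)$ that moves from $y$ to $R_iy$ with probability $p_i(y)$. Let $Q$ be its transition operator, and let $Y$ be a compact set that the chain cannot leave.

\begin{theorem}\label{stiff}
Suppose there are $c,C>0$ such that, for all large $n$, all $y\in Y$ and all affine hyperplanes $E$,
\begin{equation}\label{slab}
\Prob_y\big(\dist(y_n,E)\le e^{-Cn}\big)\le e^{-cn}.
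\end{equation}
Then every stationary probability measure $\mu$ on $Y$ satisfies $\mu(Z)\le C_d\,\kappa\,\vol(Z)^{1/d}$ for all Borel sets $Z$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} For a string $w$ of $n$ indices, let $R_w$ be the composed map and $p_w(y)$ its probability. The product rule and $\|N\|\le1/2$ give $\sum_w|(N^n)^\top\nabla p_w|\le2\kappa$. Consequently,
\begin{equation}\label{shift}
\big|Q^ng(y+N^nv)-Q^n[g(\cdot+v)](y)\big|\le2\kappa|v|\,\|g\|_\infty .
\end{equation}

Let $\Gr_r$ be the Grassmannian of $r$-dimensional subspaces of $V$. Extend the chain to $V\times\Gr_r$ by $W_n=N^{-n}W$, and keep the symbol $Q$. For a finite measure $\sigma$ on $Y\times\Gr_r$ put
\[
\Var(\sigma)=\sup\Big\{\int\Div_y\Phi\,d\sigma;\ \Phi(y,W)\in W,\ |\Phi|\le1\Big\}.
\]
Here and below, fields, weights and test functions are continuous and have continuous derivatives in $y$. The functional $\Var$ is convex and weakly lower semicontinuous.

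Take finitely many weights $q_j(y,W)\ge0$ with $\sum q_j\le1$ and $\sum|(N^n)^\top\nabla_yq_j|\le\kappa'$. Take affine maps $S_j$ with linear part $N^{-n}$, and fields $\Phi_j(y,W)\in N^{-n}W$ with $|\Phi_j|\le1$. Testing with $\sum_jq_jN^n\Phi_j(S_jy,W)$ gives
\begin{equation}\label{LY}
\Big|\int\sum_jq_j(y,W)\,(\Div\Phi_j)(S_jy,W)\,d\sigma\Big|\le2^{-n}\Var(\sigma)+\kappa'\|\sigma\| .
\end{equation}
In particular,
\begin{equation}\label{LY1}
\Var(\sigma Q)\le\tfrac12\Var(\sigma)+\kappa\|\sigma\| .
\end{equation}

Let $\mu$ be an extreme stationary measure. Let $r$ be maximal such that $\mu$ is the marginal of a stationary measure $\tilde\mu$ on $Y\times\Gr_r$ with $\Var(\tilde\mu)<\infty$; the value $r=0$ qualifies. We will show that $r=d$. Then \eqref{LY1} gives $\Var(\mu)\le2\kappa$. By the Krein--Milman theorem this bound holds for all stationary measures, and the Sobolev inequality for functions of bounded variation yields the assertion. So assume that $r<d$.

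\textbf{Step 2:} We construct two trajectories that separate transversally to $W$. Start the chain in $(y_0,W)$ with law $\tilde\mu$, and let $w$ be its first $n$ indices. Conditionally on $(y_0,W)$, apply Lemma \ref{pair} with
\[
F(w)=nR_w0,\qquad F_s(w)=\Pi_{n+s}N^{-s}R_w0,
\]
where $\Pi_j$ is the orthogonal projection onto $W_j^\perp$. Passing from $s$ to $s+1$ multiplies $|F_s(w')-F_s(w)|$ by a factor between $2$ and $\|N^{-1}\|$.

Since $R_wy_0\in Y$, we have $\I(F,F_0)=O(\log n)$. If $S$ is a large multiple of $n$, the strings with a given value of $\lfloor F_S\rfloor$ end within $e^{-Cn}$ of a hyperplane. Hence $\I(F_S)\ge cn-O(1)$, by \eqref{slab} and \eqref{floor}. We obtain $s\ge\sqrt n$ and a pair $(w,w')$ satisfying \eqref{pairs}.

Given $(y_0,W)=(y,W)$, this pair has the law
\[
q_{w,w'}(y,W)=\int\frac{p_w(y)\phi_w\;p_{w'}(y)\phi_{w'}}{\sum_{w''}p_{w''}(y)\phi_{w''}},
\]
where $\phi_w$ is the standard Gaussian density centered at $(F(w),F_s(w))$. Differentiation under the integral shows that these are admissible weights in \eqref{LY}, with $\kappa'=6\kappa$.

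After adjusting $c_1$ and $C_1$, choose a continuous cutoff $\theta=\theta(w,w',W)\in[0,1]$ that vanishes outside the event in \eqref{pairs} and has $\E\theta\ge c_1$. Fix $k\ge1$, let $n$ be large, and put
\[
t=s-k,\qquad y_n'=R_{w'}y_0,\qquad v=\Pi_{n+t}N^{-t}(y_n'-y_n),\qquad e=v/|v| .
\]
Where $\theta>0$, we have
\begin{equation}\label{sizes}
c_1\|N^{-1}\|^{-k}\le|v|\le C_12^{-k},\qquad|y_n'-y_n|\le C_1/n .
\end{equation}
Continue the chain from $y_n$ for $t$ further steps. Let $\sigma_{n,k}$ be the law of $(y_{n+t},W_{n+t},e)$, weighted by $\theta$. Its mass is at least $c_1$, and its first marginal is at most $\mu$.

\textbf{Step 3:} We claim that for every bounded test function $g(y,W,e)$,
\begin{equation}\label{drift}
\limsup_{n\to\infty}\Big|\E\Big[\theta\,\frac{g(y_{n+t}+v,W_{n+t},e)-g(y_{n+t},W_{n+t},e)}{|v|}\Big]\Big|\le2\kappa\|g\|_\infty .
\end{equation}
For fixed $k$, the weight $\theta/|v|$ is bounded. Put $\psi(\cdot,\cdot,e)=Q^tg(\cdot,\cdot,e)$. By \eqref{shift}, up to an error of at most $2\kappa\|g\|_\infty$, the numerator may be replaced by
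\[
\psi(y_n+N^tv,W_n,e)-\psi(y_n,W_n,e).
\]

Now $y_n+N^tv=y_n'+z$, where $z\in W_n$ depends only on $(w,w',W)$. By \eqref{sizes}, $z\to0$ uniformly on $\{\theta>0\}$ as $n\to\infty$. Moreover, $\psi(\cdot+z)-\psi$ is the divergence of the field $z\int_0^1\psi(\cdot+\tau z)d\tau$. Apply \eqref{LY} to these fields, multiplied by $\theta/|v|$, with the weights $q_{w,w'}$. It shows that replacing $y_n'+z$ by $y_n'$ changes the expectation by $o(1)$.

It remains to compare $\psi$ at $y_n'$ and at $y_n$. Fix $e$ and write $g_e=g(\cdot,\cdot,e)$. By stationarity,
\[
\E\big|Q^tg_e(y_n,W_n)-Q^{n+t}g_e(y_0,W)\big|^2=\|Q^tg_e\|^2_{L^2(\tilde\mu)}-\|Q^{n+t}g_e\|^2_{L^2(\tilde\mu)} .
\]
This tends to zero, because the norms decrease and $t\to\infty$. The same holds for $y_n'$, which has the same conditional law as $y_n$. Thus $\E|\psi(y_n',W_n,e)-\psi(y_n,W_n,e)|\to0$ for each fixed $e$. A finite net in the unit sphere and uniform continuity of $g$ extend this to the random $e$. This proves \eqref{drift}.

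\textbf{Step 4:} Let $\sigma$ be a weak limit point of $\sigma_{n,k}$, taken first as $n\to\infty$ and then as $k\to\infty$. By \eqref{sizes} and \eqref{drift},
\[
\Big|\int\langle\nabla_yg,e\rangle\,d\sigma\Big|\le2\kappa\|g\|_\infty .
\]
Next apply \eqref{LY} over $n+t$ steps with the weights $q_{w,w'}(y,W)p_{w''}(R_wy)$. For fields $\Phi(y,W,e)\in W$, it gives $|\int\Div_y\Phi\,d\sigma|\le8\kappa\|\Phi\|_\infty$.

Since $e\perp W$ on the support of $\sigma$, these two bounds show that the image of $\sigma$ under $(y,W,e)\mapsto(y,W\oplus\R e)$ has finite $\Var$. Take a limit point of the Ces\`aro averages of its iterates. This is a stationary measure on $Y\times\Gr_{r+1}$, and it has finite $\Var$ by \eqref{LY1}. Its first marginal is stationary, nonzero and at most $\mu$. By extremality it is a multiple of $\mu$. This contradicts the maximality of $r$.
\end{proof}

\section{Invariance pressure for digital controls}\label{S7}

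For large integers $k$, the matrices $A$ and $A/k$ have disjoint spectra, so the pair $(A\oplus A/k,\binom BB)$ is controllable. Let $\mathcal E$ consist of $\Delta^*$ and of all periods that are not regular for $(A,B)$ or for one of these pairs. Then $\mathcal E$ has Hausdorff dimension zero and depends only on $A$, $B$ and $U$.

\subsection{Branching sets}

For $z>0$ put $X_w(z)=\sum_ke^{-kzA}Bw_k$. We call finite words $w^0,\dots,w^d$ a \textbf{\textit{fork}} if there is $z>0$ such that the points $X_{\tilde w^0}(z),\dots,X_{\tilde w^d}(z)$ are affinely independent for all infinite extensions $\tilde w^i$ of $w^i$. By compactness, the corresponding determinant is then bounded away from zero. A fork remains a fork if its words are extended or are given a common prefix.

A nonvoid compact set $Y\subset V$ is \textbf{\textit{branching}} if every $y\in Y$ has a fork with $T_{w^i}y\in\Int Y$ for all $i$. Such a set lies in $\Int\Lambda$.

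\begin{lemma}\label{branching}
The following assertions hold.
\begin{itemize}
\item[i)] For every compact $K\subset D$ there is $\Delta_0>0$ such that, for all $\Delta<\Delta_0$, the set $y(K)$ lies in the interior of a branching set.
\item[ii)] If $\Delta\notin\mathcal E$, every compact subset of $O_\Delta$ with nonvoid interior is branching.
\item[iii)] Every branching set lies in a branching set $Y$ such that, for some $\rho>0$,
\begin{equation}\label{margin}
\text{every $y\in Y$ has a letter $u$ with }\mathbb B(T_uy,\rho)\subset Y .
\end{equation}
Here $\mathbb B$ denotes a closed ball.
\end{itemize}
\end{lemma}

\begin{proof}
i) Choose $u_0\in U$ and $z>0$ such that $(e^{-zA},B)$ is controllable. Then $V$ has a basis $e^{-k_izA}B(u_i-u_0)$, $i=1,\dots,d$. Let $w^0$ consist of $r$ copies of $u_0$, and obtain $w^i$ from it by putting $u_i$ at position $k_i$. For large $r$ these words form a fork, independently of $\Delta$.

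Take a compact $K_1\subset D^+$ whose interior contains $\pi K$ and a ball $\mathbb B(0,2\delta)$. Each point of $K_1$ is steered to $0$ by a control with values in $\conv U$. That control is a weak limit of controls in $\mathcal U_\Delta$ as $\Delta\to0$. By compactness, for all small $\Delta$, every point of $K_1$ is steered into $\mathbb B(0,\delta)$ by some word. The fork then moves the state by only $O(r\Delta)$. Hence $-\Gamma^{-1}K_1$ is branching for small $\Delta$.

ii) Here $\Lambda$ has positive volume, so $\Delta<\Delta^*$ by Proposition \ref{lower}. Let $\nu$ be strictly feasible. For large $k$, the invariant subspaces of $A\oplus A/k$ are the sums $W_1\oplus W_2$ of $A$-invariant subspaces. The entropy of $\nu$ modulo such a sum is at least its entropy modulo either summand. So $\nu$ is strictly feasible for the enlarged pair when $k$ is large.

Choose a word $v$ with $X_v+M^{|v|}\Lambda\subset O_\Delta$, and apply Theorem \ref{volume} to the enlarged pair. By Fubini's theorem there are $d+1$ infinite words, each containing $v$ infinitely often, that have a common sum $X_w(\Delta)=y^*$ and affinely independent sums $X_w(\Delta/k)$. Cut each word just before a late occurrence of $v$. This gives a fork that maps a neighborhood of $y^*$ into $O_\Delta$. Every point of $O_\Delta$ can be steered into this neighborhood. After the fork, each branch can be steered into the interior of the given compact set.

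iii) Let $Y_0$ be branching. Cover it by finitely many balls $\mathbb B(y,r)$, each with a word $w$ of some length $n\ge1$ such that $T_w\mathbb B(y,2r)\subset\Int Y_0$. Add to $Y_0$ the sets $T_{(w_0,\dots,w_{j-1})}\mathbb B(y,r+jr/n)$ for $0<j<n$. Every point of the resulting compact set $Y$ is mapped into $\Int Y$ by some letter, which gives \eqref{margin}. Every point can also be steered into $Y_0$, so $Y$ is branching.
\end{proof}

\begin{proposition}\label{uniform}
Let $\Delta\notin\mathcal E$, and let $Y$ be a branching set satisfying \eqref{margin}. Then every point of $Y$ has a dense orbit. Moreover, let $f:U\to\R$ and $\varepsilon>0$. For all large $n$, every $y\in Y$ has a word $w\in U^n$ with
\[
f(w)\le(\gamma_\Delta(f)+\varepsilon)n\qquad\text{and}\qquad\mathbb B(T_wy,\rho)\subset Y .
\]
\end{proposition}

\begin{proof}
Since $\vol Y>0$, we have $\Delta<\Delta^*$. Write $\gamma=\gamma_\Delta(f)$.

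\textbf{Step 1:} Let $Z$ be a Borel set with $T_uZ\subset Z$ for all $u$ and $\vol(Z\cap Y)>0$. We show that $Z$ has full measure in $V$. Tile $V$ by the images under $M^n$ of cubes of diameter $\rho$. The tiles shrink to points, so there are tiles meeting $Y$ in which the density of $Z$ tends to one. By \eqref{margin}, a word of length $n$ maps such a tile onto a cube of diameter $\rho$ in $Y$. Hence $Z$ has full measure in a limit of these cubes, and \eqref{exhaust} proves the claim.

\textbf{Step 2:} By compactness, finitely many forks suffice for all points of $Y$. For large $L$ and $y\in Y$, consider the tuples $(w^0,\dots,w^d)$ of words of length $L$ that extend one of these forks and satisfy $\mathbb B(T_{w^i}y,\rho)\subset Y$. They exist by \eqref{margin}. Let $c_L(y)$ be the least value of $\max_if(w^i)/L$ over these tuples. We show that
\begin{equation}\label{ae}
\limsup_{L\to\infty}c_L(y)\le\gamma+\varepsilon/4\qquad\text{for almost every }y\in Y .
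\end{equation}

Choose $v$ with $X_v+M^{|v|}\Lambda\subset Y$. Theorem \ref{volume} gives a compact set $\Lambda'$ of positive volume whose points have trajectories that visit $Y$ with bounded gaps and have mean cost at most $\gamma+\varepsilon/4$. The points that cannot be steered into $\Lambda'$, in zero or more steps, form a forward invariant set that misses $\Lambda'$. By Step 1, this set meets $Y$ in a null set. So for almost every $y\in Y$, every branch of its fork can be continued into $\Lambda'$. Follow the cheap trajectory until its last visit to $Y$ before time $L$, and finish with \eqref{margin}. This proves \eqref{ae}.

\textbf{Step 3:} We construct a randomized feedback. Put $N=M^L$, with $L$ so large that $\|N\|\le1/2$. Let $\chi\ge0$ be smooth and compactly supported, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$. Put $\chi_j(y)=\chi(bN^{-1}y-j)$, where $b$ is chosen, independently of $L$, so that $N^{-1}\operatorname{supp}\chi_j$ has diameter at most $\rho$.

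If $\operatorname{supp}\chi_j$ meets $Y$, pick a point of the intersection that minimizes $c_L$, together with an optimal tuple for that point. At the state $y$, select $j$ with probability $\chi_j(y)$, and apply one of its $d+1$ words, chosen uniformly. The remaining $\chi_j$ vanish on $Y$, and we assign their sum to one arbitrary word of length $L$. This is a chain as in Section \ref{S6}. It cannot leave $Y$, and its constant $\kappa$ does not depend on $L$. Its expected cost per letter, $\bar c(y)$, is continuous, and $\bar c\le c_L$ on $Y$.

We verify \eqref{slab}. Consider one of the first $n$ steps, given the past and the selected $j$. Suppose that all $d+1$ words have continuations that end, after step $n$, within $e^{-Cn}$ of $E$. The sums of these continued words then lie within $e^{-Cn}$ of a hyperplane. So the determinant of their differences is $O(e^{-Cn})$.

This determinant is the value at $\Delta$ of a function in $\mathcal F_{nL}$. At the parameter $z$ of the fork, that function is bounded away from zero. Only finitely many forks occur, so for large $C$ and $n$ this contradicts Lemma \ref{separation}. Thus at each step at least one of the $d+1$ choices rules out the event in \eqref{slab}. Its probability is therefore at most $(d/(d+1))^n$.

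\textbf{Step 4:} For $y\in Y$, every limit point of the Ces\`aro averages of the chain started at $y$ is stationary. By Theorem \ref{stiff} it is absolutely continuous. So the orbit closure of $y$ meets $Y$ in a set of positive volume, and by Step 1 it equals $V$.

The bound in Theorem \ref{stiff} is uniform in $L$, and $c_L\le\max f$. By \eqref{ae}, we can therefore fix $L$ such that
\[
\int\bar c\,d\mu\le\gamma+\varepsilon/2\qquad\text{for every stationary }\mu .
\]
For all large $k$, it follows that $\frac1k\sum_{i<k}Q^i\bar c\le\gamma+3\varepsilon/4$ everywhere on $Y$. Otherwise a limit of the corresponding averaged distributions would be a stationary measure violating the last bound.

Hence every $y\in Y$ has a word of length $kL$ that ends in $Y$ and has mean cost at most $\gamma+3\varepsilon/4$. Appending between $1$ and $L$ letters according to \eqref{margin} gives the assertion for all large lengths.
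\end{proof}

\subsection{The formula}

\begin{theorem}\label{main}
Consider $\Sigma$, where $(A,B)$ is controllable, $A$ is hyperbolic with an unstable eigenvalue, and $U$ is finite with $0\in\Int\conv U$. There is a set $\mathcal E$ of Hausdorff dimension zero with the following properties.
\begin{itemize}
\item[i)] For $\Delta\notin\mathcal E$, the states that can be kept bounded by controls in $\mathcal U_\Delta$ form a set of positive volume if and only if $\Delta<\Delta^*$.
\item[ii)] For every compact $K\subset D$ there is $\Delta_0>0$ such that $K\subset D_\Delta$ for all $\Delta\in(0,\Delta_0)\setminus\mathcal E$.
\item[iii)] For $\Delta\notin\mathcal E$, every compact $K\subset D_\Delta$ of positive volume and every $f:U\to\R$,
\[
P^\Delta_{inv}(f,K,D)=\lim_{\tau\to\infty}\frac1\tau\log a^\Delta_\tau(f,K,D)=h+\gamma_\Delta(f).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assertion i) follows from Proposition \ref{lower} and Theorem \ref{volume}. Assertion ii) follows from Lemma \ref{branching} i) and iii), together with the first part of Proposition \ref{uniform}.

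For iii), Lemma \ref{branching} ii) and iii) give a branching set $Y\supset y(K)$ satisfying \eqref{margin}. Tile $V$ by the images under $M^n$ of cubes of diameter $\rho$. At most $Ce^{n\Delta h}$ tiles meet $Y$. In each of them pick a point of $Y$ and its word from Proposition \ref{uniform}. This word maps the whole tile into $Y\subset\Int\Lambda$. By \eqref{stay} and \eqref{inside}, the chosen words give an $(n\Delta,K,D)$-spanning set. Thus, for large $n$ and $(n-1)\Delta<\tau\le n\Delta$,
\[
a^\Delta_\tau(f,K,D)\le C'e^{n\Delta(h+\gamma_\Delta(f)+\varepsilon)} .
\]
Since $\varepsilon$ is arbitrary, Proposition \ref{lower} completes the proof.
\end{proof}

\begin{corollary}\label{feedback}
Let $\Delta\notin\mathcal E$, let $K\subset D_\Delta$ be compact, and let $f:U\to\R$ and $\varepsilon>0$. For large $n$ there is a feedback that selects, at each multiple of $n\Delta$, one of at most $e^{n\Delta(h+\varepsilon)}$ words. It keeps every trajectory from $K$ in $D$, at a mean cost of at most $\gamma_\Delta(f)+\varepsilon$. For almost every initial state, no control in $\mathcal U_\Delta$ with bounded trajectory has long-run mean cost below $\gamma_\Delta(f)$.
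\end{corollary}

\begin{proof}
Apply the table of words from the preceding proof repeatedly, and use Proposition \ref{lower} ii).
\end{proof}

\begin{remark}
We have shown that $D_\Delta$ is nonvoid for small $\Delta\notin\mathcal E$, and that it is void for $\Delta>\Delta^*$. We have not shown that it is nonvoid for all nonexceptional $\Delta<\Delta^*$.
\end{remark}

The next result shows that the exceptional set cannot be omitted.

\begin{proposition}
Let $d=m=1$, and suppose that $f$ has a unique minimizer. There is a dense set of periods in $(0,h^{-1}\log2)$ for which $P^\Delta_{inv}(f,K,D)>h+\gamma_\Delta(f)$ for every compact $K\subset D$ of positive volume.
\end{proposition}

\begin{proof}
Truncating greedy expansions of $1$ shows that the roots of the equations $1=\sum_{k=1}^{l-1}d_k\beta^{-k}$, with $d_k\in\{0,1\}$, are dense in $(1,2)$. Let $e^{h\Delta}$ be such a root. Identifying $0$ and $1$ with two letters of $U$, we obtain words $w\ne w'$ of length $l$ with $X_w=X_{w'}$. Name them so that $f(w)\ge f(w')$.

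Choose $s>0$ such that $\nu=e^{-sf}/Z$ has entropy $h\Delta$, where $Z=\sum_ue^{-sf(u)}$. By the Gibbs inequality, $\gamma:=\gamma_\Delta(f)=\int f\,d\nu$ and $\log Z=h\Delta-s\gamma$.

Cut a word of length $n$ into blocks of length $l$, and replace each block $w$ by $w'$. This preserves the sum and does not increase the cost. So the words of cost at most $(\gamma+\varepsilon)n$ have at most
\[
e^{s(\gamma+\varepsilon)n}Z^n(1-\nu^l(w))^{\lfloor n/l\rfloor}=e^{(h\Delta+s\varepsilon)n}(1-\nu^l(w))^{\lfloor n/l\rfloor}
\]
different sums. For small $\varepsilon$, the volume they serve tends to zero. As in Proposition \ref{lower}, the pressure is then at least $h+\gamma+\varepsilon$.
\end{proof}

In the examples we write $\eta(p)=-p\log(p/2)-(1-p)\log(1-p)$.

\begin{example}
The linearized inverted pendulum in \cite{CCS2} has the single unstable eigenvalue $h=\sqrt g$. Let the torque take the values $0$ and $\pm\varepsilon$, and let $f(u)=|u|$ measure the impulse. Then $\Delta^*=(\log3)/\sqrt g$. For compact $K\subset D$ of positive volume and small $\Delta\notin\mathcal E$,
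\[
P^\Delta_{inv}(f,K,D)=\sqrt g+\varepsilon p,\qquad\text{where } p\in(0,\tfrac23)\text{ solves }\eta(p)=\sqrt g\,\Delta .
\]
So, from almost every initial state, the motor must be on for at least the fraction $p\sim\sqrt g\,\Delta/\log(1/\Delta)$ of the time. Any larger fraction suffices for all of $K$. By the preceding proposition, the pressure is discontinuous at a dense set of small periods.
\end{example}

\begin{example}
Let $A=\operatorname{diag}(a_1,a_2)$ with $0<a_1<a_2$, let $B$ be the identity, and let $U=\{0,\pm e_1,\pm e_2\}$. Thus two plants share one actuator. Take $f(u)=c_1|u_1|+c_2|u_2|$ with $c_i>0$. The proper invariant subspaces are $\{0\}$ and the two axes. By concavity we may assume that $\nu(e_i)=\nu(-e_i)=p_i/2$. Then $\gamma_\Delta(f)$ is the minimum of $c_1p_1+c_2p_2$ subject to
\[
\eta(p_1)\ge a_1\Delta,\qquad\eta(p_2)\ge a_2\Delta,\qquad H(\nu)\ge(a_1+a_2)\Delta .
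\]
For small $\Delta$, the last constraint alone could be met by acting only on the cheaper plant. The constraints from the two quotients exclude this, so a single entropy condition does not give the pressure in general.
\end{example}

\begin{thebibliography}{99}
\bibitem{Bak} S.~Baker, \emph{Exceptional digit frequencies and expansions in non-integer bases}, arXiv:1711.10397.
\bibitem{BQ} Y.~Benoist and J.-F.~Quint, \emph{Mesures stationnaires et ferm\'es invariants des espaces homog\`enes}, Ann. of Math., 174 (2011), pp.~1111--1162.
\bibitem{CCS1} F.~Colonius, J.~A.~N.~Cossich, and A.~J.~Santana, \emph{Invariance pressure for control systems}, arXiv:1706.03025.
\bibitem{CCS2} F.~Colonius, J.~A.~N.~Cossich, and A.~J.~Santana, \emph{Invariance pressure of control sets}, arXiv:1805.11858.
\bibitem{CCS3} F.~Colonius, J.~A.~N.~Cossich, and A.~J.~Santana, \emph{Bounds for invariance pressure}, arXiv:1904.04768.
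\bibitem{CCS4} F.~Colonius, J.~A.~N.~Cossich, and A.~J.~Santana, \emph{Controllability properties and invariance pressure for linear discrete-time systems}, arXiv:1909.04382.
\bibitem{Det} C.~P.~Dettmann, \emph{Beta representations with minimal mean digit}, arXiv:2509.08532.
\bibitem{FS} C.~Frougny and W.~Steiner, \emph{Minimal weight expansions in Pisot bases}, arXiv:0803.2874.
\bibitem{Hoc} M.~Hochman, \emph{On self-similar sets with overlaps and inverse theorems for entropy}, Ann. of Math., 180 (2014), pp.~773--822.
\bibitem{Kaw} C.~Kawan, \emph{Invariance Entropy for Deterministic Control Systems}, Lecture Notes in Math. 2089, Springer, 2013.
\bibitem{KK} S.~Kittle and C.~Kogler, \emph{On absolute continuity of inhomogeneous and contracting on average self-similar measures}, preprint, 2024.
\bibitem{LY} A.~Lasota and J.~A.~Yorke, \emph{On the existence of invariant measures for piecewise monotonic transformations}, Trans. Amer. Math. Soc., 186 (1973), pp.~481--488.
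\bibitem{OAI} OpenAI, \emph{The entropy-rate dimension formula for self-similar measures on the line}, preprint, 2026 (cited from memory; no result from it is used).
\bibitem{PHL} J.~Pearson, J.~P.~Hespanha, and D.~Liberzon, \emph{Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders}, IEEE Trans. Automat. Control, 62 (2017), pp.~2286--2301.
\bibitem{PSS} Y.~Peres, W.~Schlag, and B.~Solomyak, \emph{Sixty years of Bernoulli convolutions}, in Fractal Geometry and Stochastics II, Birkh\"auser, 2000, pp.~39--65.
\bibitem{Rap} A.~Rapaport, \emph{Dimension of diagonal self-affine sets and measures via non-conformal partitions}, arXiv:2309.03985.
\bibitem{Shm} P.~Shmerkin, \emph{On the exceptional set for absolute continuity of Bernoulli convolutions}, Geom. Funct. Anal., 24 (2014), pp.~946--958.
\bibitem{Sol} B.~Solomyak, \emph{Fourier decay for homogeneous self-affine measures}, arXiv:2105.08129.
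\bibitem{Var} P.~P.~Varj\'u, \emph{Absolute continuity of Bernoulli convolutions for algebraic parameters}, J. Amer. Math. Soc., 32 (2019), pp.~351--397.
\end{thebibliography}

\end{document}
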